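# Exact tests and optimal sample sizes for independence testing with values missing at random

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Constraint-based causal discovery with incomplete data needs tests of conditional independence. When values are missing at random (MAR), test-wise deletion can be invalid, and multiple imputation requires an imputation model. We study what is possible without such a model, assuming that MAR holds for the variables in the test and that complete records have positive probability. First, we show that merging certain pairs of incomplete records makes any valid test of independence between two variables valid under non-monotone MAR, in finite samples and on any measurement scales. Second, we determine the minimax sample size for testing $X\perp\!\!\!\perp Y\mid Z$, up to constants, for every set of missingness patterns on the three variables. Here $X$ and $Y$ have fixed numbers of categories, $Z$ has $k$ categories, and an overlap condition holds. Exactly three regimes occur. At a fixed small distance from the null hypothesis, the sample size has order $k^{6/7}$, as with complete data, or $k^{10/11}$, or $k/\log k$.

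**Keywords:** causal discovery, minimax testing, missing values, non-monotone missingness, permutation test, test-wise deletion

## 1 Introduction

Constraint-based algorithms build a causal graph from a series of conditional independence tests. Witte, Foraita and Didelez (2021) compared two ways of running these tests on incomplete data. Test-wise deletion (Strobl et al., 2018; Tu et al., 2019) keeps the records that are complete for the test at hand. It can be combined with any test, but may create dependence under MAR. Multiple imputation accommodates MAR, but needs a model compatible with the test. Witte et al. explain why this is hard to arrange for large contingency tables and mixed measurement scales. They also find that the comparison depends on which variable in the test is incomplete.

Two questions follow. Can a test be exactly valid under MAR without a model for the data or the mechanism? And how many records does the best possible test need, depending on which variables may be missing?

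For incomplete contingency tables, large-sample likelihood methods are classical (Chen and Fienberg, 1974; Lipsitz and Fitzmaurice, 1996). Robinson and Lall (2026) address the calibration of tests for causal discovery with incomplete data. Nonparametric estimation under general MAR has recently been analysed by Chérief-Abdellatif and Näf (2026) and Zou et al. (2026). The latter attain complete-data rates up to logarithmic factors. The optimal sample size for testing with complete data was found by Canonne et al. (2018).

In this paper, we answer the first question for two incomplete variables, optionally given a fully observed discrete variable. We answer the second for all missingness patterns on three categorical variables, with $X$ and $Y$ of fixed size and under overlap. In contrast to the estimation results, MAR can change the exponent of the sample size needed for testing.

### 1.1 Motivating example: two incomplete questionnaire items

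Let $X$ and $Y$ be independent and uniform on $\{0,1\}$. Suppose a participant reports only $X$ with probability $0.4X$, only $Y$ with probability $0.4Y$, and both otherwise. This mechanism is MAR. The probabilities of the complete records are
$$\begin{pmatrix}0.25&0.15\\0.15&0.05\end{pmatrix}.$$
Their odds ratio is $5/9$, so test-wise deletion eventually finds a false edge.

Now merge every record containing only $X$ with the next record, whenever that record contains only $Y$. This adds $0.2\times0.2=0.04$ to the last cell, and the odds ratio becomes exactly 1. We show that the same rule works without knowledge of the distribution or the mechanism.

### 1.2 Outline

Sections 2 and 3 introduce the testing problem and the missingness assumptions. Section 4 presents the exact test and Section 5 the optimal sample sizes. Section 6 concludes. The appendices contain the proofs.

## 2 Background on conditional independence testing

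For discrete $Z$, we measure conditional dependence under the full-data distribution $P$ by
$$\Delta(P)=\sum_z p(z)\,\big\|P_{XY\mid z}-P_{X\mid z}\otimes P_{Y\mid z}\big\|,$$
where $\|\cdot\|$ is the total variation norm, which for tables is the $\ell_1$ norm. Without a conditioning variable, $\Delta(P)=\|P-P_X\otimes P_Y\|$. We test $\Delta(P)=0$ against $\Delta(P)\ge\varepsilon$.

For an integer $D\ge2$, put
$$N_D(k,\varepsilon)=\frac{\sqrt k}{\varepsilon^2}+\min\left\{\frac{k^{1-1/(4D)}}{\varepsilon},\ \frac{k^{1-1/(4D-1)}}{\varepsilon^{1+1/(4D-1)}}\right\}.$$
For binary $X,Y$ and $Z$ with $k$ categories, Canonne et al. (2018) showed that order $N_2(k,\varepsilon)$ complete records are necessary and sufficient. Estimating $P$ to accuracy $\varepsilon$ takes order $k/\varepsilon^2$.

## 3 Missingness mechanisms and missingness patterns

Records are independent and identically distributed. The *pattern* of a record is the set of variables observed in it. We write $XZ$ for $\{X,Z\}$, and so on. The mechanism is *MAR* (Rubin, 1976) if, for every pattern $A$,
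$$\Pr(\text{pattern}=A\mid (X,Y,Z)=v)=g_A(v_A)$$
for an unknown function $g_A$. We write $\pi(v)$ for the probability of a complete record. Entirely empty records have constant probability, so we discard them.

MAR is assumed throughout for the variables in the test. This does not follow from MAR for a larger collection of variables.

## 4 Test-wise splicing

Let $X$ and $Y$ take values in arbitrary measurable spaces. Write $g(x)$ and $h(y)$ for the probabilities of observing only $X$ and only $Y$, so that $\pi=1-g-h$. The three kinds of record have sub-probability distributions
$$F_{XY}=\pi P,\qquad F_X=gP_X,\qquad F_Y=hP_Y.$$

**Definition 1 (Splicing).** *Whenever a record containing only $X$ is immediately followed by one containing only $Y$, merge the two into one complete row. Leave all other records as they are. The result is the spliced list.*

**Theorem 2.** *Suppose the mechanism is MAR and $\pi>0$.*

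*(i) The complete rows of an infinite spliced list are independent draws from $Q\propto F_{XY}+F_X\otimes F_Y$. They are independent of their positions in the list.*

*(ii) $X$ and $Y$ are independent under $Q$ if and only if they are independent under $P$.*

*(iii) If $\pi\ge\eta>0$, then $\Delta(Q)\ge\eta^2\Delta(P)/5$.*

Appendix A contains the proof. Since $n$ records determine the first $\lfloor n/2\rfloor$ rows of the spliced list, we can always apply test-wise deletion to these rows. We call this *test-wise splicing*. A larger number of rows may be fixed in advance, provided the null hypothesis is retained whenever the data do not determine that many.

**Corollary 3.** *Suppose the mechanism is MAR and $\pi>0$.*

*(i) Any level-$\alpha$ test of independence keeps its level under test-wise splicing, at every sample size. If it is consistent against all alternatives, it remains so.*

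*(ii) If $Z$ is discrete and always observed, splicing within strata followed by a stratified permutation test is a finite-sample valid test of $X\perp\!\!\!\perp Y\mid Z$.*

*(iii) Let $X$ and $Y$ have $I\ge J\ge2$ categories and let $\pi\ge\eta$. For small $\varepsilon$, the optimal sample size for testing their independence has order*
$$\sqrt{IJ}/\varepsilon^2+I^{2/3}J^{1/3}/\varepsilon^{4/3},$$
*with constants depending only on $\eta$.*

The order in (iii) is the complete-data optimum of Diakonikolas and Kane (2016). Thus, for unconditional independence, MAR costs only a constant factor.

## 5 Optimal sample sizes for conditional independence

Let $X,Y,Z$ have $I,J,k$ categories, with $I,J\ge2$ fixed. Let $\mathcal A$ be the set of incomplete patterns that are allowed to occur. It can be any collection of non-empty proper subsets of $\{X,Y,Z\}$. We consider all distributions and MAR mechanisms with these patterns that satisfy the *overlap condition*
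$$p(x,y\mid z)\,\pi(x,y,z)\ge\eta\qquad\text{whenever }p(z)>0.$$
The distribution of $Z$ is unrestricted. Let $n^*$ be the smallest sample size at which some test of $\Delta(P)=0$ against $\Delta(P)\ge\varepsilon$ has both error probabilities at most $1/3$ throughout this class.

**Theorem 4.** *Fix $I,J\ge2$ and a sufficiently small $\eta>0$. There is $\varepsilon_0>0$ such that the following holds for all $k\ge1$ and $0<\varepsilon\le\varepsilon_0$, with constants depending only on $I,J,\eta$.*

*(a) If one of the three variables belongs to no pattern in $\mathcal A$, then*
$$n^*\asymp\frac{\sqrt k}{\varepsilon^2}+\min\left\{\frac{k^{7/8}}{\varepsilon},\frac{k^{6/7}}{\varepsilon^{8/7}}\right\}.$$

*(b) If $\mathcal A$ contains $XZ$ and $YZ$, and all its patterns contain $Z$, then*
$$n^*\asymp\frac{\sqrt k}{\varepsilon^2}+\min\left\{\frac{k^{11/12}}{\varepsilon},\frac{k^{10/11}}{\varepsilon^{12/11}}\right\}.$$

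*(c) In all other cases,*
$$n^*\asymp\frac{\sqrt k}{\varepsilon^2}+\frac{k}{\varepsilon\log(2k)}.$$

The upper bounds are proved in Appendix C and the lower bounds in Appendix D. Table 1 lists some special cases.

**Table 1.** Optimal sample size for fixed small $\varepsilon$ and large $k$.

| What may be missing in a record | $\mathcal A$ | Order of $n^*$ |
|---|---|---|
| $X$ | $\{YZ\}$ | $k^{6/7}$ |
| $Z$ | $\{XY\}$ | $k^{6/7}$ |
| $X$ or $Y$ | $\{XZ,YZ\}$ | $k^{10/11}$ |
| $X$ or $Z$ | $\{XY,YZ\}$ | $k/\log k$ |
| Any one or two variables | All six patterns | $k/\log k$ |

### 5.1 Why there are three regimes

With complete data, independence within a stratum is a system of quadratic equations. In case (b), splicing replaces these by cubic equations, and the rate changes from $N_2$ to $N_3$.

In case (c), the correction for missing $Z$ depends on the full-data margin of $(X,Y)$. That margin in turn requires a separate correction in every stratum. Very rare strata can then determine whether the association seen in a large stratum is real.

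### 5.2 Comparison with test-wise deletion

Test-wise deletion preserves conditional independence for all mechanisms in the class exactly when $X$, or $Y$, belongs to no pattern in $\mathcal A$. In that situation $\pi$ does not depend on that variable. Otherwise, the construction of Section 1.1 applies. Appendix C shows that whenever deletion is valid in this sense, the complete records alone attain the optimal rate.

Witte et al. (2021, Section 4.3) study missingness in $X$ and in $Z$ separately. By Table 1, neither changes the optimal rate on its own, even under MAR. Allowing both makes the sample size nearly linear in $k$.

## 6 Conclusions

Under MAR with positive probability of complete records, independence of two variables can be tested exactly without an imputation model. For categorical conditional independence under overlap, Theorem 4 gives the price of every set of patterns. Its lower bounds apply to all methods, including multiple imputation with any imputation model.

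The results treat $Z$ as a single variable that is either observed or missing. We have not determined the rates for partly observed conditioning vectors or for mechanisms driven by auxiliary variables. We have also not optimised constants, and the test for case (c) is designed to establish the rate rather than for routine use.

## A Validity of splicing

*Proof of Theorem 2.* Let $u$ and $v$ be the total masses of $F_X$ and $F_Y$.

(i) Between consecutive complete rows, no $X$-only record is immediately followed by a $Y$-only record. The list therefore splits into blocks consisting of $i$ records with only $Y$, then $j$ records with only $X$, then one complete row. The blocks end at stopping times, so they are independent and identically distributed. The probability of given $(i,j)$ and a complete row in a set $B$ is
$$v^iu^j\,(F_{XY}+F_X\otimes F_Y)(B).$$
This factorisation proves (i). The last measure has total mass $(1-u)(1-v)$.

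(ii) and (iii). If $P=P_X\otimes P_Y$, then
$$F_{XY}+F_X\otimes F_Y=(1-g-h+gh)P=\big((1-g)P_X\big)\otimes\big((1-h)P_Y\big).$$

For the converse, define the probability measures $a=F_X+(1-u)Q_X$ and $b=F_Y+(1-v)Q_Y$. Expanding the product gives
$$E:=(1-u)(1-v)(Q-Q_X\otimes Q_Y)=F_{XY}+F_X\otimes b+a\otimes F_Y-a\otimes b.$$
For tables, this is the population residual behind the classical score test. Let $H=P-a\otimes b$, with margins $H_X$ and $H_Y$. Since $\pi+g+h=1$,
$$E=\pi H+K,\qquad K=(gH_X)\otimes b+a\otimes(hH_Y).$$

Let $\sigma(x),\tau(y)\in\{-1,1\}$ be the signs of $H_X,H_Y$ in their Hahn decompositions. The measure $(\sigma+\tau)K$ is non-negative, because the factor $\sigma+\tau$ vanishes wherever the signs differ. Hence $(\sigma+\tau)H\le2|E|/\pi$. Taking total masses,
$$\|H_X\|+\|H_Y\|\le2\int\pi^{-1}\,d|E|.$$
If $E=0$, it follows that $K=0$ and then $H=0$, which proves (ii).

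If $\pi\ge\eta$, then $\|K\|\le\|H_X\|+\|H_Y\|\le2\|E\|/\eta$, and so $\|H\|\le3\|E\|/\eta^2$. Therefore
$$\Delta(P)\le\|H\|+\|H_X\|+\|H_Y\|\le5\|E\|/\eta^2\le5\Delta(Q)/\eta^2.\qquad\square$$

*Proof of Corollary 3.* Given their number, the retained rows are an independent sample from $Q$. They include all complete records among the first $\lfloor n/2\rfloor$. This gives (i) and, with Theorem 2(iii), transfers the upper bound of Diakonikolas and Kane (2016). Their distance to the nearest product distribution is within a constant factor of $\Delta$. Their lower bound applies because complete data are MAR.

For (ii), condition on the values of $Z$ and discard the records containing only $Z$. Within each stratum the remaining records satisfy the assumptions of Theorem 2, with full-data distribution $P_{XY\mid z}$. $\square$

## B Notation and the MAR equations

Constants $c,C$, and those implicit in $\lesssim$, depend only on $I,J,\eta$. For a vector or table, $|\cdot|$ is the $\ell_1$ norm.

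We use Poisson sampling: the counts of the possible records are independent Poisson variables with means $n$ times their probabilities. A fixed number of independent samples of this kind can be drawn from $Cn$ records with probability close to one.

An *outcome* $o$ is the set of cells of the $I\times J$ table compatible with a record. It is a cell, a row, a column or the whole table. Let $\lambda_z(o)$ be the probability of outcome $o$ with $Z=z$ observed, and $\mu(o)$ its probability with $Z$ missing. For a table $p$, write $p(o)$ for its total over $o$.

Put $p_z=p(\cdot,\cdot,z)$ and $M^*=\sum_zp_z$. The probability of observing $Z$ is $\omega^*=1-\sum_{A\not\ni Z}g_A$, which depends only on the cell. MAR gives, for every cell $i$ and every non-empty stratum,
$$\sum_{o\ni i}\frac{\lambda_z(o)}{p_z(o)}=\omega^*(i),\qquad \sum_{o\ni i}\frac{\mu(o)}{M^*(o)}=1-\omega^*(i).\tag{1}$$

We solve the first equation by concave maximisation, as in Gill et al. (1997). For a positive table $\omega$ and a vector $\lambda\ge0$ with positive entries on the cells, define
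$$\phi_\omega(\lambda)=\arg\max_{p>0}\Big\{\sum_o\lambda(o)\log p(o)-\langle\omega,p\rangle\Big\}.$$
The objective has a negative definite Hessian and tends to $-\infty$ at the boundary and at infinity. Hence $\phi$ is well defined, smooth and homogeneous of degree one in $\lambda$. Its derivative in $\omega$ is the inverse Hessian, which is negative definite. By (1), $p_z=\phi_{\omega^*}(\lambda_z)$.

Conversely, choose any such vectors $\lambda_z$, and any $g=(g_A)_{A\not\ni Z}\ge0$ with $\omega(g):=1-\sum_Ag_A>0$. Set $p_z=\phi_{\omega(g)}(\lambda_z)$. Together with $g$, the ratios $\lambda_z(o)/p_z(o)$ form a MAR mechanism that produces the $\lambda_z$ from this unnormalised distribution. We call this *completing the $\lambda_z$ with $g$*.

For $\omega\in\Omega=[\eta/2,2]^{IJ}$, define
$$M(\omega)=\sum_z\phi_\omega(\lambda_z),\qquad \Psi(\omega)(i)=\omega(i)-1+\sum_{o\ni i}\frac{\mu(o)}{M(\omega)(o)}.$$

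**Lemma 5.** *Under overlap, the entries of $M(\omega)$ are bounded above and away from zero, $\Psi(\omega^*)=0$, and $|\omega-\omega^*|\lesssim|\Psi(\omega)|$ on $\Omega$.*

*Proof.* The vectors $\lambda_z/|\lambda_z|$ have cell entries at least $\eta$, and $\eta\le\sum_z|\lambda_z|\le1$. Compactness gives the bounds on $M$, as well as
$$|M(\omega)-M^*|\lesssim|\omega-\omega^*|,\qquad\langle\omega-\omega^*,M(\omega)-M^*\rangle\le-c|\omega-\omega^*|^2.$$
By (1), $\Psi(\omega^*)=0$ and, writing $M=M(\omega)$,
$$\langle\Psi(\omega),M-M^*\rangle=\langle\omega-\omega^*,M-M^*\rangle-\sum_o\mu(o)\frac{(M(o)-M^*(o))^2}{M(o)M^*(o)}.$$
Thus $|\omega-\omega^*|^2\lesssim|\Psi(\omega)|\,|\omega-\omega^*|$. $\square$

## C Upper bounds

The first lemma uses the statistic of Canonne et al. (2018), with polynomials of general degree.

**Lemma 6.** *Let $k$ strata have masses $\ell_z$, with $\sum\ell_z\le1$, and distributions $q_z$ on a fixed finite set. Let $f$ be a polynomial map of fixed dimension and degree at most $D$, with bounded coefficients. Put $\delta_z=\|f(q_z)\|_2$. Then $n\ge CN_D(k,\varepsilon)$ suffices to distinguish $\max_z\delta_z\lesssim n^{-1/2}$ from $\sum_z\ell_z\delta_z\gtrsim\varepsilon$, with errors at most $0.1$.*

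*Proof.* Let $n_z$ be the count in stratum $z$, with mean $t_z=n\ell_z$. When $n_z\ge2D$, let $U_z$ be the U-statistic of order $2D$ that is unbiased for $\delta_z^2$. Its kernel is bounded. Its first Hoeffding projection is $O(\delta_z)$, since this bounds the gradient of $\|f\|_2^2$. Therefore
$$\operatorname{Var}(U_z\mid n_z)\lesssim\delta_z^2/n_z+1/n_z^2.$$

Put $W=\sum_zn_z1\{n_z\ge2D\}U_z$. The variable $n_z1\{n_z\ge2D\}$ has mean of order $\min(t_z,t_z^{2D})$ and variance of at most that order. Hence
$$\mathbb EW\asymp\sum_z\delta_z^2\min(t_z,t_z^{2D}),\qquad \operatorname{Var}W\lesssim\mathbb EW+\min(n,k).$$

Under the first hypothesis, $\mathbb EW\lesssim1$. Under the second, half of $\sum\ell_z\delta_z$ comes either from strata with $t_z\ge1$ or from the others. In the former case, Cauchy–Schwarz gives $\mathbb EW\gtrsim n\varepsilon^2$. In the latter, boundedness of $\delta_z$ and convexity give
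$$\mathbb EW\gtrsim\sum_{t_z<1}(t_z\delta_z)^{2D}\gtrsim k(n\varepsilon/k)^{2D}.$$
For large $C$, both bounds exceed any prescribed multiple of $\sqrt{\min(n,k)}$. Chebyshev's inequality completes the proof. $\square$

The second lemma uses the polynomial approximation method of Jiao et al. (2015) and Wu and Yang (2016).

**Lemma 7.** *Let $f$ be smooth on a unit cube of fixed dimension, and put $\Phi(\xi)=|\xi|f(\xi/|\xi|)$ for $\xi\ge0$, with $\Phi(0)=0$. Given three independent Poisson vectors with mean $\xi$ and an integer $L\ge1$, there is an estimator $T$, linear in $f$, with*
$$|\mathbb ET-\Phi(\xi)|\lesssim1/L,\qquad\operatorname{Var}T\lesssim|\xi|+e^{CL}.$$
*Here $C$ depends only on the dimension. The implicit constants also depend on bounds for finitely many derivatives of $f$.*

*Proof.* Call the vectors $N^0,N',N''$ and write $t=|\xi|$.

*Large means.* Derivatives of $\Phi$ of order $j$ are $O(t^{1-j})$. In particular, $\Phi$ is Lipschitz. Taylor expansion on the event $|N'-\xi|\le t/2$ gives, for $t\ge1$,
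$$\mathbb E\Phi(N')=\Phi(\xi)+\tfrac12\sum_o\xi_o\,\partial_o^2\Phi(\xi)+O(1/t).$$
The second term is unchanged when $\xi$ is doubled. Thus $T_1=\Phi(N'+N'')-\Phi(N')$ has bias $O(1/(1+t))$ and mean squared error $O(t)$. For $t<1$, both bounds follow from the Lipschitz property.

*Small means.* Grouping the Chebyshev expansion of $f$ dyadically gives $f=\sum_{d=1,2,4,\dots}f_d$, with $\deg f_d\le d$ and $\sup|f_d|\lesssim d^{-4}$. Fix a large constant $K$. For $d\le L$ and $m=\lceil L/d\rceil$, define
$$e_d(t)=\left(\frac{\sin m\theta}{m\sin\theta}\right)^2,\qquad t=KL\sin^2\theta.$$
This is a polynomial of degree $m-1$ in $t$ with $e_d(0)=1$. On $[0,KL]$ it satisfies $0\le e_d\le1$ and $te_d(t)\le Kd^2/L$. As $t^d$ divides $(1-e_d(t))^d$, the function
$$R(\xi)=\sum_{d\le L}t\,f_d(\xi/t)\,(1-e_d(t))^d$$
is a polynomial of degree at most $L+1$. For $t\le KL$, summing over dyadic $d$ gives
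$$|R(\xi)-\Phi(\xi)|\lesssim\sum_{d\le L}d^{-4}\,\frac{Kd^3}{L}+KL\sum_{d>L}d^{-4}\lesssim\frac KL.$$

Let $T_2$ be the unbiased estimator of $R(\xi)$ obtained by replacing powers with falling factorials of $N'$. We have $R=O(L)$ on $\{|\xi|\le L\}$. The standard coefficient bound for polynomials bounded on a cube shows that its coefficients in the variables $\xi/L$ have absolute sum $O(e^{C'L})$, with $C'$ independent of $K$. A falling factorial of order $j$ of a Poisson variable with mean at most $t$ has second moment at most $(t+j)^{2j}$. Therefore
$$\mathbb ET_2^2\lesssim e^{2C'L}(2+t/L)^{2L+2}.\tag{2}$$

*Combination.* Use $T_2$ if $|N^0|\le2L$, and $T_1$ otherwise. For $t\le L$, the estimator $T_1$ is chosen with probability at most $e^{-cL}$. For $L\le t\le KL$, both estimators have bias $O(1/L)$. For $t>KL$ and $K$ large, $T_2$ is chosen with probability at most $e^{-t/2}$, and by (2) it contributes $O(e^{-t/4})$ to the bias and mean squared error. Both claims follow. $\square$

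### Proof of the upper bounds in Theorem 4

For a probability table $p$,
$$p(x,y)-p(x)p(y)=\sum_{x',y'}\{p(x,y)p(x',y')-p(x,y')p(x',y)\}.$$
Thus $\Delta(p)$ is at most a constant times the norm of its vector of $2\times2$ minors. These minors vanish under independence.

**Case (a).** If $X$ belongs to no pattern in $\mathcal A$, then $\pi=\pi(y,z)$. Passing to complete records multiplies each minor by a factor bounded away from zero. Lemma 6 applies with $D=2$. The case of $Y$ is symmetric.

If $Z$ belongs to no pattern, then $\phi_\omega(\lambda)=\lambda/\omega$ cell by cell. Empirical frequencies therefore estimate $\Psi$ uniformly to accuracy $O(n^{-1/2})$, with probability $0.9$. By Lemma 5, minimising the norm of this estimate gives $|\hat\omega-\omega^*|\lesssim n^{-1/2}$. Apply Lemma 6 to a fresh sample, with $f(q)$ the minors of $q/\hat\omega$.

**Case (b).** Discard records containing only $Z$. In each stratum, write the distribution of the remaining outcomes as $q=(a_{xy},u_x,v_y)$, for complete, $X$-only and $Y$-only records. Let $f(q)$ be the minors of $a+uv^{\mathsf T}$. The quartic terms cancel, so $f$ has degree three. Theorem 2 shows that $f(q_z)=0$ under the null hypothesis and that $\|f(q_z)\|_2\gtrsim\Delta(P_{XY\mid z})$ in general. Lemma 6 applies with $D=3$.

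**Case (c).** Let $n\ge C_0\{\sqrt k/\varepsilon^2+k/(\varepsilon\log 2k)\}$, with $C_0$ to be chosen last.

*Estimators.* Let $\psi_\omega(\lambda)$ be $\phi_\omega(\lambda)$ minus the rank-one table with the same margins. Then $\Delta(P)=\sum_z|\psi_{\omega^*}(\lambda_z)|$, and $\psi_\omega(\lambda_z)$ is $O(|\lambda_z|)$-Lipschitz in $\omega$. Multiply $\phi$ and $\psi$ by a smooth cutoff that equals one when all cell entries are at least $\eta$ and vanishes when one is below $\eta/2$. Lemma 7 then applies to them and, by linearity, to their derivatives in $\omega$.

Choose $L\asymp\log2k$ and $B\lesssim k^{1/8}$ such that $B\ge e^{CL}$ and $B\ge8\log(100k)$. Dividing the estimators of Lemma 7 by $n$ gives bias $O(1/(nL))$ and variance $O(|\lambda_z|/n+B/n^2)$ in stratum $z$.

We use Sobolev's inequality in the following form. For a smooth random function $G$ on a cube of side $\rho$ in dimension $IJ$,
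$$\mathbb E\sup|G|^2\lesssim\max_{|\gamma|\le IJ}\rho^{2|\gamma|}\sup_\omega\mathbb E|\partial^\gamma G(\omega)|^2.\tag{3}$$
Summing the estimators of $\phi_\omega(\lambda_z)$ thus estimates $M$ uniformly with error of order $k/(nL)+(1/n+kB/n^2)^{1/2}$. Estimating $\mu$ by frequencies, we obtain $\hat\Psi$ such that, with probability $0.95$,
$$\sup_\Omega|\hat\Psi-\Psi|\lesssim\varepsilon/\sqrt{C_0}.\tag{4}$$

From a fresh sample with stratum counts $n_z$, set $w_z=n_z/n+1/k$. Call $z$ *heavy* if $n|\lambda_z|\ge B$, and *light* otherwise. With probability $0.95$, we have $\sum w_z\le3$ and $w_z\ge|\lambda_z|/2$ for all heavy $z$. Condition on such weights.

Let $T_z(\omega),T_z'(\omega)$ be independent estimators of $\psi_\omega(\lambda_z)$ from further samples, with common mean $m_z(\omega)$. Define
$$S(\omega)=\sum_z\frac{\langle T_z(\omega),T_z'(\omega)\rangle}{w_z},\qquad s(\omega)=\mathbb ES(\omega)=\sum_z\frac{\|m_z(\omega)\|_2^2}{w_z}.$$
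For a small constant $c_1$, accept the null hypothesis if and only if some $\omega\in\Omega$ satisfies
$$|\hat\Psi(\omega)|\le c_1\varepsilon\quad\text{and}\quad S(\omega)\le c_1\varepsilon^2.$$

*Fluctuations.* Consider the cube of side $\varepsilon$ centred at $\omega^*$. In a light stratum, the estimators and their derivatives have means $O(B/n)$ and variances $O(B/n^2)$. Light strata therefore contribute $O(k^3B^3/n^4)=O(\varepsilon^4/C_0^4)$ to the variance of $S$ and of each derivative.

In a heavy stratum, the variances are $O(|\lambda_z|/n)$ and the derivatives of $m_z$ are $O(|\lambda_z|)$. Let $s_H$ be the part of $s$ from heavy strata. Their contribution to the variance of $\varepsilon^{|\gamma|}\partial^\gamma S$ is
$$O\big(k/n^2+(s_H(\omega)+\varepsilon^2)/n\big).$$
Moreover, $s_H(\omega)\lesssim s_H(\omega')+\varepsilon^2$ for any two points of the cube. By (3), with probability $0.95$, throughout the cube
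$$|S(\omega)-s(\omega)|\lesssim(\varepsilon^2+s(\omega))/\sqrt{C_0}.\tag{5}$$

*Errors.* Under the null hypothesis, $s(\omega^*)\lesssim k^2/(nL)^2\lesssim\varepsilon^2/C_0^2$. By (4) and (5), the point $\omega^*$ leads to acceptance when $C_0$ is large.

Under the alternative, any $\omega$ with $|\hat\Psi(\omega)|\le c_1\varepsilon$ satisfies $|\omega-\omega^*|\lesssim c_1\varepsilon$, by (4) and Lemma 5. It lies in the cube, and
$$\sum_z|m_z(\omega)|\ge\varepsilon-Cc_1\varepsilon-Ck/(nL)\ge\varepsilon/2.$$
Cauchy–Schwarz gives $s(\omega)\ge\varepsilon^2/(12IJ)$. For $c_1$ small and then $C_0$ large, (5) gives $S(\omega)>c_1\varepsilon^2$, so the test rejects. $\square$

## D Lower bounds

We construct two random, unnormalised observed-data distributions with total mass at least $1/2$. After normalisation, each satisfies its hypothesis with probability at least $0.9$. It suffices to show that the resulting mixtures of Poisson samples have total variation distance at most $1/2$. Indeed, repetition reduces the errors of a test to $0.01$ at a constant cost in sample size.

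We may take $X$ and $Y$ binary. Splitting a category by an independent uniform label preserves MAR and $\Delta$, and changes overlap by a constant.

The following lemma concerns one stratum. For $D=2$, consider the simplex of the four complete outcomes. For $D=3$, consider the simplex of the eight outcomes in case (b). Every $q$ near the uniform distribution $q_0$ arises from the full-data table $\phi_1(q)$ under a MAR mechanism satisfying overlap. Call $q$ *null* if this table has rank one.

**Lemma 8.** *For $D=2,3$, there are finitely supported distributions $\nu_0,\nu_1$ near $q_0$ with equal moments up to degree $2D-1$, such that $\nu_0$ is supported on null points and $\nu_1$ is not.*

*Proof.* For $D=2$, the null points are the zeros of the irreducible polynomial $f=\det a$. For $D=3$, Theorem 2 shows that they are the zeros of
$$f=|q|\det a+a_{00}u_1v_1+a_{11}u_0v_0-a_{01}u_1v_0-a_{10}u_0v_1.$$
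This cubic is linear in $u_0$, with irreducible coefficient $a_{11}(a_{00}+v_0)-a_{10}(a_{01}+v_1)$. The coefficient vanishes identically on $a_{10}=a_{11}=0$, whereas $f$ does not. Hence $f$ is irreducible, as is its restriction to $|q|=1$. In both cases $f(q_0)=0$, and the gradient along the simplex is non-zero on a small open ball around $q_0$.

On this ball, let $V(q)$ list the monomials of degree at most $2D-1$ in affine coordinates. Let $\mathcal W$ be the span of $V(q)$ over null points. Suppose no convex combination of $V(q)$ over non-null points lies in $\mathcal W$. Separation in the quotient by $\mathcal W$ then gives a non-zero polynomial $R$ of degree at most $2D-1$ that vanishes at null points and is non-negative on the ball.

A smooth piece of the zero set of an irreducible polynomial is Zariski dense in it, so $f$ divides $R$. Since $f$ changes sign across this piece and $R$ does not, $R/f$ vanishes there too. Thus $f^2$ divides $R$, contradicting its degree.

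Consequently, some convex combination over non-null points equals a linear combination over null points. Move the negative terms to the other side and normalise. The constant monomial ensures that the two masses agree. $\square$

### Proof of the lower bounds in Theorem 4

**The common term.** Following Paninski (2008), take complete data with $p(x,y,z)=(1+\varepsilon\theta_zxy)/(4k)$, where $x,y\in\{-1,1\}$ and the $\theta_z$ are independent uniform signs. Then $\Delta=\varepsilon$. Relative to the uniform distribution, the mixture satisfies
$$1+\chi^2=\cosh(n\varepsilon^2/k)^k\le\exp\{n^2\varepsilon^4/(2k)\}.$$
Thus $n^*\gtrsim\sqrt k/\varepsilon^2$. This settles bounded $k$, so assume from now on that $k$ is large.

**Cases (a) and (b).** Take $D=2$ and $D=3$, respectively. We hide rare strata among more frequent ones, as in Canonne et al. (2018). Put $\rho=C\varepsilon$, $\kappa=\min(n/k,1/2)$ and $\lambda_1=q_0$. Independently for $z\ge2$, let $\lambda_z=q_0/n$ with probability $\kappa$. Otherwise let $\lambda_z=\rho q/k$, with $q\sim\nu_i$ under hypothesis $i$.

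For $i=0$, conditional independence holds. For $i=1$, with probability $0.9$ the total mass is bounded and a constant fraction of the strata are non-null. Then $\Delta\gtrsim\rho$, which exceeds $\varepsilon$ for large $C$.

Suppose $t=n\rho/k\le1$. In one stratum, the two probabilities of a count vector $N$ agree when $|N|<2D$. Otherwise they differ by at most $t^{|N|}/N!$. Both are at least $\kappa e^{-1}q_0^N/N!$. The $\chi^2$-divergence per stratum is therefore $O(t^{4D}/\kappa)$.

The mixtures are close whenever $k^2t^{4D}\le c\min(n,k)$. This condition implies $t\le1$, and it holds when $n$ is a small multiple of the minimum in $N_D$.

**Case (c).** Here the patterns cover all three variables, and one of them omits $Z$. After possibly exchanging $X$ and $Y$, the set $\mathcal A$ contains one of
$$\{XY,Z\},\qquad\{XY,YZ\},\qquad\{X,YZ\},\qquad\{X,Y,Z\}.$$
It suffices to treat these four sets. Let $A_X$ be the pattern containing $X$, and $A_Z$ the one containing $Z$. Code $x,y\in\{-1,1\}$, and call a table *odd* if it changes sign with $x$. For $g=(g_A)_{A\not\ni Z}$ and a table $M$, write $g\odot M=(g_AM_A)_{A\not\ni Z}$, where $M_A$ is the margin. Completing vectors $\lambda_z$ with $g$ gives $\mu=g\odot\sum_z\phi_{\omega(g)}(\lambda_z)$.

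*Step 1: one large stratum.* Choose a mechanism with all incomplete-pattern probabilities in $[0.1,0.2]$ and free of $x$. Choose it so that its complete-record probability $\pi_0(y)$ is not constant. This is possible because some pattern contains $Y$. Let $g^0$ be its components for $A\not\ni Z$, and put $\omega^0=\omega(g^0)$. Let $\lambda_1$ be the vector it produces from the uniform table $p$. Define
$$\Gamma(g)=g\odot\phi_{\omega(g)}(\lambda_1).$$

The derivative $\Gamma'$ at $g^0$ is invertible. To see this, let a direction $\dot g$ induce changes $\dot\omega$ and $\dot p$. If $\Gamma'\dot g=0$, then $\dot g_A=-g_A^0\dot p_A/p_A$, so
$$\langle\dot\omega,\dot p\rangle=\sum_A\langle g_A^0,\dot p_A^2/p_A\rangle\ge0.$$
Negative definiteness of $\partial\phi/\partial\omega$ forces $\dot\omega=0$. Then $\dot p=0$ and $\dot g=0$.

Now fix the direction with $\dot g_{A_X}=x$ and all other components zero. The linearisation of the first equation in (1) has the unique solution $\dot p/p=x/\pi_0(y)$. This changes the log odds ratio at the non-zero rate $2/\pi_0(1)-2/\pi_0(-1)$. Also, $\Gamma'\dot g$ has only an $A_X$-component, and this is odd. Hence there is an odd table $d$ with
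$$g^0\odot d=-\Gamma'\dot g.\tag{6}$$

*Step 2: a change that first moments miss.* For $\theta=\pm1/2$, $w\in\{0.1,0.2\}$ and a positive vector $e$, consider the rank-one table
$$(1+\theta x)\,e(y)/(\omega^0(y)-w),$$
with mechanism $g^0$ and $g_{A_Z}=w$. Its vector $\lambda$ has cell entries $(1+\theta x)e(y)$, and its other entries do not depend on $\theta$. The double difference over $\theta$ and $w$ is therefore zero for $\lambda$. For the tables it equals
$$x\,e(y)\left\{\frac1{\omega^0(y)-0.2}-\frac1{\omega^0(y)-0.1}\right\}.$$
Two choices of $e$ span all odd tables. Thus there is a fixed, finitely supported signed measure $\tau$ on such vectors with
$$\int d\tau=0,\qquad\int\lambda\,d\tau=0,\qquad\int\phi_{\omega^0}(\lambda)\,d\tau=d.$$

*Step 3: matching higher moments.* We use moment matching as in Wu and Yang (2016). Zeng et al. (2024) use this method to obtain a $k/\log k$ lower bound for treatment effects with discrete covariates.

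Put $L=\lceil\log20k\rceil$, $t_j=1+4j^2$ and $b_j=\binom{2L}{L+j}/\binom{2L}{L}$. Let $\sigma$ be the sum of point masses of size $(-1)^jb_j/t_j^2$ at $t_j$, over $|j|\le L$. A finite difference of order $2L$ annihilates polynomials of lower degree, so $\int t^m\,d\sigma=0$ for $2\le m\le L+1$. The alternating series bound and $b_j\le1$ give
$$\tfrac35\le\int t\,d\sigma\le1,\qquad1\le\|\sigma\|\le\int t\,d|\sigma|\le2,\qquad\int t^2\,d|\sigma|\le2L+1.$$

The positive and negative parts of $\sigma\otimes\tau$ have equal mass. Normalise them to distributions $\nu_1$ and $\nu_0$. For a small constant $c_2$, put $\zeta=c_2/(nL)$ and $\rho=(k-1)\zeta$. Under hypothesis $i$, draw $\lambda_z=\zeta t\lambda$ independently for $z\ge2$, with $(t,\lambda)\sim\nu_i$.

The two laws of $\lambda_z$ have equal moments up to degree $L+1$, and $n|\lambda_z|\le Cc_2L$. Expand the Poisson probabilities in powers of $n\lambda_z$. The terms of degree $j$ have absolute sum at most $(2n|\lambda_z|)^j/j!$. The counts in these strata therefore have total variation distance at most
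$$k\sum_{j>L+1}(2Cc_2L)^j/j!\le k4^{-L}\le1/20.\tag{7}$$

*Step 4: matching the records without $Z$.* Write $\mathbb E_i\sum_{z\ge2}\phi_\omega(\lambda_z)=\rho m_i(\omega)$. The functions $m_i$ and their first two derivatives are bounded uniformly in $L$. By Steps 2 and 3, $m_1(\omega^0)-m_0(\omega^0)=c_Ld$ with $c_L\asymp1$.

For small $\rho$, the implicit function theorem gives $g^1$ satisfying
$$\Gamma(g^1)+\rho\,g^1\odot m_1(\omega(g^1))=\Gamma(g^0)+\rho\,g^0\odot m_0(\omega^0)=:\bar\mu.$$
By (6), $g^1=g^0+\rho c_L\dot g+O(\rho^2)$. Under hypothesis $i$, complete $\lambda_1,\dots,\lambda_k$ with $g^i$. Both constructions are exactly MAR. They satisfy overlap because the $\lambda_z$ lie on finitely many fixed rays.

Under either hypothesis, $\mathbb E\mu=\bar\mu$ and $\mathbb E|\mu-\bar\mu|^2\lesssim k\zeta^2L\lesssim\rho/n$. The entries of $\bar\mu$ are bounded away from zero. By the Hellinger bound for Poisson distributions, replacing $\mu$ with $\bar\mu$ changes each mixture by $O(\sqrt\rho)$ in total variation. Together with (7), this shows that the mixtures are close.

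For $i=0$, every stratum has rank one. For $i=1$, Step 1 shows that the first stratum has a log odds ratio of order $\rho$ in absolute value. The other strata have expected total mass $O(\rho)$, so $\Delta\gtrsim\rho$ with probability $0.9$. Taking $\rho=C\varepsilon$ gives $n\asymp k/(\varepsilon\log k)$, as required. $\square$
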